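# The limits of ordinal information in evaluating risk-averse multi-stage policies

Claude

*Autonomous unpublished manuscript*

**Abstract** Kozmík and Morton estimate upper bounds under nested conditional value at risk using a function that identifies the bad descendants of each node, and they suggest that the idea extends to other risk measures. We determine what such ordinal information can deliver. The risk measure is coherent, each of $n$ random stages has finitely many outcomes, and the values of sibling nodes differ by at most a known constant $L$. For each instance we identify a number $z^\sharp$ that a suitable change-of-measure estimator reaches to within $O(L\sqrt n)$. No confidence bound that evaluates $N$ scenarios, and is valid for all costs consistent with the information, can improve on $z^\sharp$ by more than $O(L\sqrt{n\ln N})$. For a law-invariant risk measure, equally likely outcomes, and a complete ranking of the descendants, the best worst-case gap attainable with subexponentially many scenarios is $(\Delta+o(1))Ln$. The explicit constant $\Delta$ vanishes exactly for spectral risk measures. When $\Delta>0$, improving this constant is NP-hard for explicitly given linear models.

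**Keywords** Multi-stage stochastic programming · Risk-averse optimization · Policy evaluation · Spectral risk measures · Lower bounds

**Mathematics Subject Classification** 90C15 · 90C60 · 68Q17

## 1 Introduction

We study how tight an upper bound on the nested risk of a policy can be when the evaluator knows something about the order of the descendants of each node in the scenario tree. Such bounds are needed to terminate stochastic dual dynamic programming (SDDP) [19]. In the risk-neutral case it suffices to average the costs of sampled paths. Under a nested risk measure that average is no longer an upper bound, and conditional sampling takes effort exponential in the number of stages [24].

The literature offers three kinds of remedy. First, inner approximations [20] and dual SDDP [6] give deterministic bounds, at a cost that can rise quickly with the state dimension. Second, Guigues et al. [10] give a single-path estimator for a broad class of risk measures. Its expectation is an upper bound, but the bound need not be tight. Third, one can exploit order. Kozmík and Morton [15] treat mixtures of expectation and conditional value at risk (CVaR). They assume an approximation function that identifies the descendants in the upper tail, or a margin function that identifies a superset of them. For the same risk measure, Liu and Shapiro [16] observe that the order of the recourse values determines a change of measure that makes the problem risk neutral, and Dias Garcia et al. [7] estimate such a measure from cuts. Kozmík and Morton close by proposing to tune their sampling distribution and to extend their approach to other risk measures.

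This article determines how far the third approach can go. We consider $n$ random stages with $D$ outcomes each, and assume that sibling values differ by at most $L$. We obtain the following results.

- For every coherent risk measure and every instance, the best bound that ordinal information and subexponentially many scenario evaluations can certify is the value $z^\sharp$ of an explicit recursion, up to $o(Ln)$ (Propositions 1 and 2).
- For a law-invariant risk measure on equally likely outcomes, a complete ranking permits a worst-case gap of $o(Ln)$ with subexponential effort *if and only if the measure is spectral*. Otherwise the optimal gap is $(\Delta+o(1))Ln$ for an explicit $\Delta>0$, attained by one fixed sampling distribution (Proposition 3).
- For each fixed non-spectral measure of this kind, improving $\Delta$ is NP-hard even when the linear model is given explicitly (Proposition 6).
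- For mean-CVaR with only the tail or margin information of [15], we find the exact constant that replaces $\Delta$ (Proposition 5).

Earlier lower bounds for planning [14] and for iterated CVaR [8] rely on outcomes that are hard to find or to reach. A ranking leads directly to a single hidden outcome, so a different construction is needed. Multilevel methods for nested expectations [23] improve the dependence on accuracy, whereas our concern is the horizon. The #P-hardness of stochastic programming [11] concerns high accuracy, whereas our gap is linear in $n$. Approximations of coherent measures by distortion measures, and by time-consistent measures, are studied in [5] and [13], respectively. We know of no earlier lower bound for evaluation with ordinal information.

Several of our tools are borrowed. The spectral case of our estimator is essentially the change of measure in [16], and its extension uses the Choquet integral [22]. Hiding a random additive function beneath a known one is a device from value-oracle lower bounds [18]. Our hardness proof follows the label cover and long code method [9, 12].

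Section 2 states the model. Section 3 develops a family of estimators, and Sect. 4 proves that it is optimal on every instance. Section 5 computes the gaps for rankings and margin functions, Sect. 6 treats explicit models, and Sect. 7 concludes.

## 2 Multi-stage risk-averse model

There are $T=n+1$ stages. The data $\xi_t=(\mathbf c_t,\mathbf A_t,\mathbf B_t,\mathbf b_t)$ are deterministic for $t=1$. For $t\ge2$ they are stage-wise independent, with realizations indexed by $[D]=\{1,\dots,D\}$. Let $\rho:\mathbb R^D\to\mathbb R$ be a coherent risk measure [3]: it is monotone, subadditive, positively homogeneous, and satisfies $\rho(v+\tau\mathbf 1)=\rho(v)+\tau$. With $Q_{T+1}\equiv0$, the recourse values are

$$Q_t(\mathbf x_{t-1},\xi_t)=\min\left\{\mathbf c_t^\top\mathbf x_t+\rho\big(Q_{t+1}(\mathbf x_t,\cdot)\big):\ \mathbf A_t\mathbf x_t=\mathbf b_t-\mathbf B_t\mathbf x_{t-1},\ \mathbf x_t\ge0\right\}.\tag{1}$$

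We assume relatively complete recourse and finite values, and write $z^*=Q_1(0,\xi_1)$.

A scenario is a sequence $\omega=(\omega_1,\dots,\omega_n)\in[D]^n$, and a node is a prefix $\omega^k=(\omega_1,\dots,\omega_k)$. The root is $\emptyset$, and the descendants of a nonterminal node $s$ are $si$, $i\in[D]$. For a function $V$ on nodes, $V(s\cdot)$ denotes the vector $(V(si))_{i\in[D]}$. A policy incurs a total cost $f(\omega)$ in scenario $\omega$. Its nested risk is $z(f)=V(\emptyset)$, where

$$V(\omega)=f(\omega),\qquad V(s)=\rho\big(V(s\cdot)\big).\tag{2}$$

For a policy that solves (1) at every node, $V(s\cdot)$ equals the vector of recourse values plus a constant.

At each nonterminal node the evaluator receives a *report*, a nonempty set $C_s\subseteq\mathbb R^D$ known to contain $V(s\cdot)$. We write $\vee$ for the component-wise maximum.

**Assumption A** If $v,v'\in C_s$ and $\varphi:\mathbb R\to\mathbb R$ is strictly increasing, then $(\varphi(v_i))_{i\in[D]}\in C_s$ and $v\vee v'\in C_s$.

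*Example 1* A *complete ranking* orders the descendants. If they are labeled by rank, then $C_s=\{v:v_1\ge\dots\ge v_D\}$. Current wealth provides such a ranking of the recourse values in the asset allocation model of [15] without transaction costs.

*Example 2* Let the outcomes be equally likely, let $\alpha\in(0,1]$, and put $K=\lceil\alpha D\rceil$. The value at risk of $v$ is its $K$th largest entry $v_{(K)}$. A *margin set* $H_s\subseteq[D]$ with $|H_s|\ge K$ gives the report

$$C_s=\{v:\ v_i<v_{(K)}\text{ for all }i\notin H_s\}.$$

This is the information guaranteed by Assumption 2 of [15]. The case $|H_s|=K$ is Assumption 1 of [15] without ties at the quantile. Assumption A holds because $(v\vee v')_{(K)}\ge\max\{v_{(K)},v'_{(K)}\}$.

Even a mean has no useful finite-sample confidence bound without some restriction on scale [4]. We restrict the *spread*, $\operatorname{sp}(v)=\max_iv_i-\min_iv_i$, by a known constant $L>0$.

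**Assumption B** At every nonterminal node, $V(s\cdot)\in C_s$ and $\operatorname{sp}(V(s\cdot))\le L$.

Let $\mathcal F$ be the set of cost functions $f$ that satisfy Assumption B. A *procedure* knows $\rho$, $L$ and all reports. It evaluates $f$ at no more than $N$ scenarios, which it may choose adaptively and at random, and returns $U\in\mathbb R\cup\{+\infty\}$. Its other computations are unrestricted. It is *valid at level* $\delta\in(0,1)$ if

$$\mathbf P[U\ge z(f)]\ge1-\delta\quad\text{for every }f\in\mathcal F.$$

Every $f$ arises from a model of the form (1) with $z^*=z(f)$. Let the state record the $k$th outcome as a unit vector $e_k$, and let the last stage minimize $y$ subject to

$$y\ge f(\omega)-(\max f-\min f)\sum_{k=1}^n(1-e_{k,\omega_k}),\qquad\omega\in[D]^n.$$

This linear program is exponentially large; Sect. 6 treats models of polynomial size.

We repeatedly use the Azuma–Hoeffding inequality [17]. If $Y_1,\dots,Y_m$ are martingale differences, each confined given the past to an interval of length $\ell$, then

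$$\mathbf P\Big[\sum_kY_k\ge x\Big]\le\exp\left(-\frac{2x^2}{m\ell^2}\right),\qquad x\ge0.\tag{3}$$

## 3 Upper bound estimation

Let $\mathcal J_s$ be the family of all level sets $\{i:v_i\ge x\}$ with $v\in C_s$ and $x\in\mathbb R$. For a probability mass function (pmf) $w$ on $[D]$, define

$$d_s(w)=\max_{J\in\mathcal J_s}\big[\rho(\mathbf 1_J)-w(J)\big].$$

This measures how far $w$ underweights a possible set of bad outcomes. It lies in $[0,1]$ because $\emptyset\in\mathcal J_s$.

Any $v\in C_s$ can be written as $v=(\min_iv_i)\mathbf 1+\sum_{J\in\mathcal J_s}m_J\mathbf 1_J$, where the sum runs over its own level sets, $m_J\ge0$, and $\sum_Jm_J=\operatorname{sp}(v)$. If $\operatorname{sp}(v)\le L$, coherence gives, for every pmf $w$,

$$\rho(v)\ \le\ \min_iv_i+\sum_Jm_J\,\rho(\mathbf 1_J)\ \le\ w^\top v+L\,d_s(w).\tag{4}$$

Now choose a pmf $w_s$ at every nonterminal node, and let $\mathbf E_w$ denote expectation for a path drawn from these pmfs. For such a path put

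$$X(\omega)=f(\omega)+L\sum_{k=0}^{n-1}d_{\omega^k}(w_{\omega^k}).$$

No likelihood ratio is applied. From $M$ independent copies of $X$ we form

$$U^w=\frac1M\sum_{j=1}^MX_j+L\sqrt{\frac{n\ln(1/\delta)}{2M}}.\tag{5}$$

**Proposition 1** *Let Assumption A hold. For every choice of pmfs, $U^w$ is valid at level $\delta$. For each $f\in\mathcal F$, with probability at least $1-\delta$,*

$$U^w\le\mathbf E_w[X]+4Ln\sqrt{\frac{\ln(1/\delta)}{2M}}.\tag{6}$$

*If instead $f$ is the cost of any feasible policy, and the recourse vectors $Q_t(\mathbf x_{t-1},\cdot)$ at the states it visits satisfy the reports and have spread at most $L$, then $\mathbf P[U^w\ge z^*]\ge1-\delta$.*

*Proof* By (4), $V(s)\le w_s^\top V(s\cdot)+Ld_s(w_s)$. Summing along a path gives

$$X(\omega)-V(\emptyset)\ge\sum_{k=0}^{n-1}\left[V(\omega^{k+1})-w_{\omega^k}^\top V(\omega^k\cdot)\right].$$

The summands are martingale differences with conditional range at most $L$. Applying (3) to the negatives of all $Mn$ differences proves validity.

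Since $V(s)$ lies between the smallest and largest entries of $V(s\cdot)$, we have $|f(\omega)-z(f)|\le Ln$. Thus $X$ lies in an interval of length $3Ln$, and (3) gives (6).

For the last claim, redefine $V$ at a stage $t$ node as the cost incurred before stage $t$ plus $Q_t(\mathbf x_{t-1},\xi_t)$. Then $V(\emptyset)=z^*$, $V(s)\le\rho(V(s\cdot))$, and $V(\omega)\le f(\omega)$. These relations suffice for the validity argument. □

By dynamic programming, the smallest value of $\mathbf E_w[X]$ is $z^\sharp(f)=Z(\emptyset)$, where

$$Z(\omega)=f(\omega),\qquad Z(s)=\min_w\left\{w^\top Z(s\cdot)+L\,d_s(w)\right\}.\tag{7}$$

With the minimizing pmfs and fixed $\delta$, a sample of $M=n$ paths yields a valid bound that is at most $z^\sharp(f)+O(L\sqrt n)$ with probability $1-\delta$. These pmfs depend on $f$ in general. Section 5 identifies a large class of instances on which they do not.

## 4 Limits on upper bound estimation

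The estimators (5) use no branching, no adaptivity, and no nonlinear function of the observed costs. Our main result shows that none of these devices helps appreciably, on any instance, until the number of scenarios is exponential.

**Proposition 2** *Let Assumption A hold, and let a procedure that evaluates at most $N\ge1$ scenarios be valid at level $\delta$. Then for every $f\in\mathcal F$ and $\gamma\in(0,1)$, its output on $f$ satisfies*

$$\mathbf P\left[U\ge z^\sharp(f)-L\sqrt{2n\ln(N/\gamma)}\right]\ge1-\delta-\gamma.$$

*Proof* Put $x=L\sqrt{2n\ln(N/\gamma)}$, fix $\eta\in(0,1)$, and let

$$u=z^\sharp(f)-x-2\eta Ln.$$

It suffices to prove $\mathbf P[U\ge u]\ge1-\delta-\gamma$ and let $\eta\downarrow0$. If $u\le z(f)$, this follows from validity. Otherwise we construct a random $f'\in\mathcal F$ with $z(f')=u$ that rarely differs from $f$ at any given scenario.

*Step 1: random directions.* In (7), $d_s(w)$ is the maximum of $\mathbf E[\rho(\mathbf 1_J)-w(J)]$ over distributions of a random set $J\in\mathcal J_s$. The minimax theorem for matrix games therefore provides a distribution $\pi_s$ on $\mathcal J_s$ such that

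$$L\,\mathbf E_{J\sim\pi_s}\big[\mathbf 1_J(i)-\rho(\mathbf 1_J)\big]\le Z(si)-Z(s),\qquad i\in[D].\tag{8}$$

Each $J=\{i:v_i\ge y\}\in\mathcal J_s$ has a vector $b^J\in C_s\cap[0,1]^D$ with $\|b^J-\mathbf 1_J\|_\infty\le\eta$. To obtain it, apply to $v$ the map $r\mapsto(1-\eta)\mathbf I[r\ge y]+\eta/(1+e^{-r})$.

Independently at each nonterminal node, draw $J\sim\pi_s$ and set $a_s=L(b^J-\rho(b^J)\mathbf 1)$. Then $a_s\in C_s$, $\rho(a_s)=0$, $\operatorname{sp}(a_s)\le L$, and the entries of $a_s$ lie in $[-L,L]$. Since $\rho$ is 1-Lipschitz in the maximum norm, (8) gives

$$\mathbf E[a_s(i)]\le Z(si)-Z(s)+2\eta L.\tag{9}$$

*Step 2: the alternative cost.* We define $V'\ge V$ from the root down, starting with $V'(\emptyset)=u$. If $V'(s)=V(s)$, set $V'(s\cdot)=V(s\cdot)$. If $V'(s)>V(s)$, consider

$$\tau\mapsto\rho\big(V(s\cdot)\vee(\tau\mathbf 1+a_s)\big).$$

This function is continuous, equals $V(s)$ for sufficiently negative $\tau$, and is always at least $\rho(\tau\mathbf 1+a_s)=\tau$. It therefore takes the value $V'(s)$ at some $\tau_s\le V'(s)$. Set

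$$V'(s\cdot)=V(s\cdot)\vee(\tau_s\mathbf 1+a_s).\tag{10}$$

In both cases $V'(s)=\rho(V'(s\cdot))$, and $V'(s\cdot)\in C_s$ by Assumption A. Moreover, the maximum of two vectors of spread at most $L$ has spread at most $L$. Let $f'$ be the restriction of $V'$ to scenarios. Then $V'$ solves (2) for $f'$, so $f'\in\mathcal F$ and $z(f')=u$ for every outcome of the draws.

*Step 3: each scenario is rarely changed.* Fix $\omega$ and suppose that $f'(\omega)\ne f(\omega)$. Equality of $V'$ and $V$ passes to descendants, so $V'>V$ at every node of $\omega$. By (10),

$$V'(\omega^{k+1})=\tau_{\omega^k}+a_{\omega^k}(\omega_{k+1})\le V'(\omega^k)+a_{\omega^k}(\omega_{k+1}).$$

Hence $S=\sum_{k=0}^{n-1}a_{\omega^k}(\omega_{k+1})$ exceeds $f(\omega)-u$. On the other hand, (9) telescopes to

$$\mathbf E[S]\le f(\omega)-z^\sharp(f)+2\eta Ln=f(\omega)-u-x.$$

The summands of $S$ are independent and lie in $[-L,L]$. Thus (3) yields

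$$\mathbf P[f'(\omega)\ne f(\omega)]\le\exp\left(-\frac{x^2}{2nL^2}\right)=\frac\gamma N.\tag{11}$$

*Step 4: comparison.* Run the procedure on $f$ and on $f'$ with the same internal randomness, independent of the vectors $a_s$. The scenarios evaluated in the run on $f$ are independent of $f'$. By (11), with probability at least $1-\gamma$ the two costs agree on all of them, and then the runs coincide. The run on $f'$ returns at least $u$ with probability at least $1-\delta$. So the run on $f$ does so with probability at least $1-\delta-\gamma$. □

The procedure in Proposition 2 may be designed for the particular instance $f$, and may contain its entire value function as a guess. Also $f'\ge f$, so lower bounds on $V$, such as those supplied by cuts, remain correct for $V'$. What the procedure cannot do is rule out the larger cost $f'$.

## 5 Rankings and margin functions

In this section the outcomes are equally likely and $\rho$ is law invariant, that is, symmetric in its arguments. For asymptotic statements we fix $D$, $\rho$ and $\delta\le1/4$, and let $n\to\infty$. We say that a gap $b$ is *attainable* if there are valid procedures with $\ln N=o(n)$ that, uniformly over $f\in\mathcal F$, return

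$$U\le z(f)+(b+o(1))Ln$$

with probability at least $3/4$.

We begin with complete rankings and label the descendants by rank. Define the pmf

$$g_k=\rho(\mathbf 1_{[k]})-\rho(\mathbf 1_{[k-1]}),\qquad k\in[D],\tag{12}$$

where $[0]=\emptyset$. Since $\mathcal J_s=\{[0],\dots,[D]\}$, we have $d_s(g)=0$. For $v\in C_s$, the middle expression in (4) equals $g^\top v$. It is the Choquet integral of $v$ with respect to $J\mapsto\rho(\mathbf 1_J)$. Let

$$\Delta=\max\left\{g^\top c-\rho(c):\ 1\ge c_1\ge\dots\ge c_D\ge0\right\}.\tag{13}$$

The measure $\rho$ is *spectral* [1] if it is a fixed weighted average of the sorted entries of its argument. Those weights must be (12), so $\rho$ is spectral if and only if $\Delta=0$.

**Proposition 3** *Let $\rho$ be law invariant and let every report be a complete ranking.*

*(a) Every $f\in\mathcal F$ satisfies $z(f)\le\mathbf E_g[f]\le z(f)+\Delta Ln$.*

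*(b) Suppose that $f$ is nonincreasing in each $\omega_k$, and that changing one $\omega_k$ changes $f$ by at most $L$. Then $f\in\mathcal F$ and $z^\sharp(f)=\mathbf E_g[f]$.*

*(c) The smallest attainable gap is $\Delta$, and $U^g$ attains it with $n$ paths.*

*(d) If $\rho$ is not spectral, there is an $f\in\mathcal F$ on which a procedure valid at level $1/4$ can return $U\le z(f)+\Delta Ln/2$ with probability at least $3/4$ only if $N\ge\frac14\exp(\Delta^2n/8)$.*

*Proof* By (4) and (13), after translation and scaling, $0\le g^\top V(s\cdot)-V(s)\le\Delta L$. Summing expectations along a path drawn from $g$ proves (a).

For (b), let $W(s)$ be the expectation of $f$ when the path continues from $s$ according to $g$. For $i<j$ and every continuation $\omega'$,

$$f(sj\omega')\le f(si\omega')\le f(sj\omega')+L.$$

Both nested risk and expectation preserve these inequalities. Hence $V(s\cdot)$ and $W(s\cdot)$ lie in $C_s$ and have spread at most $L$. In particular $f\in\mathcal F$. The second inequality in (4) gives $g^\top W(s\cdot)\le w^\top W(s\cdot)+Ld_s(w)$ for every $w$, with equality at $w=g$. Thus $W$ solves (7).

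Now let $c$ attain the maximum in (13), and put

$$f_c(\omega)=L\sum_{k=1}^nc_{\omega_k}.\tag{14}$$

Then $z(f_c)=Ln\rho(c)$, while (b) gives $z^\sharp(f_c)=Ln\,g^\top c=z(f_c)+\Delta Ln$. By Proposition 2 with $\gamma=1/4$, the output on $f_c$ is at least

$$z(f_c)+\Delta Ln-L\sqrt{2n\ln(4N)}$$

with probability at least $1/2$. This proves (d) and shows that no gap below $\Delta$ is attainable. Part (a) and Proposition 1 with $M=n$ complete the proof of (c). □

Part (b) and Proposition 2 say more than the worst-case statement. On *every* monotone instance as in (b), a valid procedure with subexponential effort reports at least the nested Choquet value, up to $o(Ln)$.

*Example 3* Consider the mean-semideviation $\rho(v)=\mathbf E[v]+\lambda\mathbf E[(v-\mathbf E[v])_+]$, with $\lambda\in(0,1]$. Then

$$g_k=\frac1D+\lambda\,\frac{D+1-2k}{D^2}.$$

For sorted $v$ we have $g^\top v=\mathbf E[v]+\frac\lambda2\mathbf E|v-v'|$, where $v'$ is an independent copy of $v$. On monotone instances, then, what a ranking certifies is the nested mean–Gini risk.

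To compute $\Delta$, let a nonconstant $c\in[0,1]^D$ have distribution function $F$, mean $\mu$, and semideviation $\sigma=\int_0^\mu F=\int_\mu^1(1-F)$. The Cauchy–Schwarz inequality gives

$$\frac{g^\top c-\rho(c)}\lambda=\int_0^1F(1-F)-\sigma\le\sigma-\frac{\sigma^2}\mu-\frac{\sigma^2}{1-\mu}\le\sigma-4\sigma^2\le\frac1{16}.$$

Equality holds when $c$ takes the values $1,\frac12,0$ with frequencies $\frac14,\frac12,\frac14$. Hence $\Delta=\lambda/16$ whenever $4$ divides $D$.

We next show that the correction term in Proposition 2 has the right order.

**Proposition 4** *In the setting of Proposition 3, suppose that $\Delta>0$ and $g_{\min}=\min_kg_k>0$, and let $f_c$ be given by (14). For each $\eta\in(0,1]$ there is a procedure, valid at level $\delta$, that evaluates*

$$N=\left\lceil2\ln(1/\delta)\exp(\eta^2n/g_{\min})\right\rceil$$

*scenarios and on $f_c$ returns $u=z^\sharp(f_c)-\eta\Delta Ln+2L\sqrt n$.*

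*Proof* Draw $N$ paths from $g$. Return $u$ if the observed cost is at most $f_c$ on all of them, and return $+\infty$ otherwise. We need only check validity for $f\in\mathcal F$ with $z(f)>u$.

The dual representation of $\rho$ [3] gives, at each node, a pmf $q_s$ with $q_s^\top V(s\cdot)=V(s)$ and $q_s^\top v\le\rho(v)$ for all $v$. The pmf $p_s=(1-\eta)g+\eta q_s$ satisfies

$$p_s^\top V(s\cdot)\ge V(s),\qquad p_s^\top c\le g^\top c-\eta\Delta.$$

For a path drawn from the $p_s$, (3) shows that each of the events $f<z(f)-L\sqrt n$ and $f_c>u-L\sqrt n$ has probability at most $e^{-2}$. Therefore $\mathbf P_p[f>f_c]\ge1-2e^{-2}>1/\sqrt2$.

Also $\sum_ip_s(i)^2/g_i=1+\eta^2\big(\sum_iq_s(i)^2/g_i-1\big)\le1+\eta^2/g_{\min}$. So the likelihood ratio of a whole path has second moment at most $\exp(\eta^2n/g_{\min})$ under $g$. By the Cauchy–Schwarz inequality,

$$\mathbf P_g[f>f_c]\ge\tfrac12\exp(-\eta^2n/g_{\min}).$$

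All $N$ paths miss this event with probability at most $\delta$. □

For fixed $\rho$ and $\delta$, the largest certifiable improvement on $z^\sharp(f_c)$ is thus $\Theta(L\sqrt{n\ln N})$, for $N$ ranging from a sufficiently large constant to $e^n$.

Mean-CVaR is spectral, so a complete ranking removes its gap. The weaker reports of Example 2 generally do not.

**Proposition 5** *Let $\rho=(1-\lambda)\mathbf E+\lambda\,\mathrm{CVaR}_\alpha$ with $\lambda\in[0,1]$, and let every report be given by a margin set of size $m$, where $K=\lceil\alpha D\rceil\le m\le D$. The smallest attainable gap is*

$$\Delta_m=\lambda\max\left\{(K-1)\left(\frac1{\alpha D}-\frac1m\right),\ 1-\frac Km\right\}.$$

*Proof* Let $\psi(j)=\lambda(\min\{1,j/(\alpha D)\}-j/m)$ for $j=0,\dots,m$. This function is nondecreasing for $j\le K-1$ and nonincreasing for $j\ge K$. Its maximum is therefore $\Delta_m$, and it is attained at some $j\ge1$.

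Take $w_s=\frac{1-\lambda}D\mathbf 1+\frac\lambda m\mathbf 1_{H_s}$. A set $J\in\mathcal J_s$ either lies in $H_s$ or contains at least $K$ elements of $H_s$. In both cases $\rho(\mathbf 1_J)-w_s(J)=\psi(|J\cap H_s|)$, so $d_s(w_s)\le\Delta_m$. An average of $m\ge\alpha D$ entries of a vector is at most its CVaR, so $w_s^\top V(s\cdot)\le V(s)$. Hence $\mathbf E_w[X]\le z(f)+\Delta_mLn$, and $\Delta_m$ is attainable by Proposition 1.

For the converse, let $j\ge1$ maximize $\psi$, put $c_s=(j/m)\mathbf 1_{H_s}$, and let $f$ charge $Lc_s(i)$ for the move from $s$ to $si$. The number $r=\rho(c_s)=(1-\lambda)j/D+\lambda j/m$ does not depend on $s$. Thus $V(s\cdot)$ equals $Lc_s$ plus a constant, $f\in\mathcal F$, and $z(f)=Lnr$.

Every $j$-element subset $J$ of $H_s$ is a level set of $\mathbf 1_J+\mathbf 1_{H_s}\in C_s$. Averaging over these subsets gives, for every pmf $w$,

$$d_s(w)\ge r+\Delta_m-w^\top c_s.$$

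Consequently $z^\sharp(f)\ge z(f)+\Delta_mLn$, and Proposition 2 excludes every smaller gap. □

For $\lambda>0$, the gap vanishes only if $m=\alpha D$ or $m=1$. The larger experiments in [15] use $\alpha=0.05$ and $D=50$. With these parameters, exact knowledge of the tail leaves a worst-case gap of $2\lambda/15$, because it does not reveal which of the three tail outcomes sits at the quantile. One extra outcome in the margin set raises the gap to $3\lambda/10$. This is consistent with [15], whose propositions assert asymptotic validity and not tightness.

## 6 Computational complexity

Proposition 2 concerns procedures that learn the cost by evaluating scenarios. We now allow an algorithm to read the whole model, as inner approximation and dual methods do. The threshold is again $\Delta$.

An instance of *label cover* consists of a bipartite graph $(G_1,G_2,E)$ in which every vertex of $G_1$ has the same degree $r\ge1$, and a map $\pi_e:[R]\to[R]$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use the following consequence of the PCP and parallel repetition theorems [2, 21]; see [9] for the regularity. For every $\sigma>0$ there is a constant $R$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\sigma$ of them.

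**Proposition 6** *Fix $D$, a law-invariant coherent risk measure $\rho$ on $D$ equally likely outcomes that is not spectral, and $\varepsilon\in(0,\Delta)$. There is a constant $\kappa$ such that, for explicitly given models (1), it is NP-hard to distinguish*

$$z^*\ge\kappa n\qquad\text{from}\qquad z^*\le(\kappa-\Delta+\varepsilon)n.$$

*This holds even if only the right-hand sides are random, all decisions before the last stage are forced, and at every state the recourse values are nonincreasing in the outcome index and have spread at most $1$.*

*Proof* Since $\Delta>0$, a maximizer in (13) has $c_1=1$ and $c_D=0$. By continuity, we can choose a rational sorted $c$ with these end values and $g^\top c-\rho(c)\ge\Delta-\varepsilon/2$. Put $\kappa=g^\top c$.

The differences $c_k-c_{k+1}$ form a rational pmf on $[D-1]$. Choose an integer $\nu$ and a map $\theta:[\nu]\to[D-1]$ such that $\theta(j)$ has this pmf when $j$ is uniform. Then

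$$\frac1\nu\sum_{j=1}^\nu\mathbf I[i\le\theta(j)]=c_i,\qquad\frac1\nu\sum_{j=1}^\nu\rho(\mathbf 1_{[\theta(j)]})=\kappa.\tag{15}$$

*The model.* Take a label cover instance with $\sigma=\varepsilon^3/(16D)$. Create one random stage for each pair $(u,y)\in G_1\times[\nu]^R$, in any order. Thus $n=|G_1|\ell$, where $\ell=\nu^R$ is a constant. For $u\in G_1$ and $a\in[R]$ define

$$S_u=\sum_yc_{\omega_{u,y}},\qquad S_{u,a}=\sum_y\mathbf I[\omega_{u,y}\le\theta(y_a)].$$

The state holds the running values of these sums, so it obeys $\mathbf x_t=\mathbf x_{t-1}+\mathbf b_t$ with $\mathbf x_1=0$. The only cost is incurred in the last stage, after its update, and equals

$$f=\frac1r\sum_{v\in G_2}\ \max_{b\in[R]}\ \sum_{e=(u,v)\in E}\max\Big(\{S_u\}\cup\{S_{u,a}:\pi_e(a)=b\}\Big).\tag{16}$$

With one variable for each maximum, (16) is the value of a linear program of polynomial size.

Expression (16) is nondecreasing in the state. Lowering the outcome index at stage $(u,y)$ raises only the sums belonging to $u$, each by an amount in $[0,1]$. As $u$ has degree $r$, it raises (16) by an amount in $[0,1]$. Nested risk preserves these inequalities, so the recourse values have the stated order and spread at every state. Also $z^*=z(f)$.

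*Satisfiable instances.* Suppose that a labeling satisfies every edge and gives label $a(u)$ to $u$. Then $f\ge\sum_uS_{u,a(u)}$. The right-hand side is a sum of single-stage terms, so its nested risk is the sum of their risks. By (15),

$$z^*\ge\sum_u\sum_y\rho\big(\mathbf 1_{[\theta(y_{a(u)})]}\big)=\kappa n.$$

*Instances of value at most $\sigma$.* Fix any scenario $\omega$ and vertex $u$. On $[\nu]^R$, with the inner product of the uniform distribution, define

$$\chi_i(y)=\mathbf I[\omega_{u,y}=i],\qquad\phi_{a,i}(y)=\mathbf I[i\le\theta(y_a)]-c_i.$$

Then $(S_{u,a}-S_u)/\ell=\sum_i\langle\chi_i,\phi_{a,i}\rangle$. For fixed $i$, the functions $\phi_{a,i}$, $a\in[R]$, depend on different coordinates and have mean zero by (15). They are therefore orthogonal, with squared norm $c_i(1-c_i)\le1/4$. The Cauchy–Schwarz and Bessel inequalities give

$$\sum_{a=1}^R\left(\frac{S_{u,a}-S_u}\ell\right)^2\le D\sum_i\sum_a\langle\chi_i,\phi_{a,i}\rangle^2\le\frac D4\sum_i\|\chi_i\|^2=\frac D4.$$

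Hence the list $\Lambda_u=\{a:S_{u,a}>S_u+\varepsilon\ell/4\}$ has at most $4D/\varepsilon^2$ elements.

Let $b(v)$ attain the outer maximum for $v$ in (16). Call $e=(u,v)$ *marked* if $\pi_e(a)=b(v)$ for some $a\in\Lambda_u$. Give $v$ the label $b(v)$, and give $u$ a uniformly random label from $\Lambda_u$, or any label if the list is empty. Each marked edge is satisfied with probability at least $\varepsilon^2/(4D)$. The fraction of marked edges is therefore at most $4D\sigma/\varepsilon^2=\varepsilon/4$.

At $b=b(v)$, the inner maximum in (16) is at most $S_u+\varepsilon\ell/4$ for an unmarked edge and at most $S_u+\ell$ for a marked one. Since $|E|=r|G_1|$,

$$f(\omega)\le\sum_uS_u+\frac{\varepsilon n}2.$$

This holds in every scenario. Monotonicity of nested risk now gives

$$z^*\le n\rho(c)+\frac{\varepsilon n}2\le(\kappa-\Delta+\varepsilon)n.\qquad\square$$

For these models, Propositions 1 and 3 give a bound with $z^*\le U\le z^*+(\Delta+\varepsilon)n$, with any fixed confidence, in randomized polynomial time. Replacing $\Delta+\varepsilon$ by any constant smaller than $\Delta$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$, or $\mathrm P=\mathrm{NP}$ for a deterministic method. Moreover, the models with small $z^*$ come from the unsatisfiable instances. So unless $\mathrm{NP}=\mathrm{coNP}$, bounds with a smaller constant do not even have polynomial-size certificates that can be checked in polynomial time.

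## 7 Conclusion

For coherent risk measures and sibling values of bounded spread, we have characterized the upper bounds that ordinal information and subexponentially many scenario evaluations can certify. On every instance, a change of measure with an additive penalty is optimal up to $o(Ln)$. Among law-invariant measures on equally likely outcomes, a complete ranking removes the linear worst-case gap exactly for the spectral ones. For the others, the sampling limit and the threshold of NP-hardness coincide at the constant $\Delta$.

These results concern long horizons. The worst-case lower bound takes effect once $n$ exceeds a multiple of $\Delta^{-2}\ln N$, and the hard linear models have a state dimension that grows with $n$. Better bounds remain possible for short horizons, small state dimensions, or approximation functions with guaranteed numerical accuracy. A natural next question is how much numerical accuracy, in addition to a ranking, is needed to remove the gap for a non-spectral measure.
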